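\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Critical observation distances]{Critical observation distances for periodic compound Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A compound Poisson process on the circle, with L\'evy density $\nu$ and intensity $\lambda$, is observed at a fixed distance $\Delta$. The contraction rates and Bernstein--von Mises theorems of Nickl and S\"ohl for this model require $\lambda\Delta<\pi$. We study how far $\Delta$ can be increased for an individual density. The answer is governed by the geometric mean $\Gamma\le\lambda$ of the even part of $\nu$. If $\Delta\Gamma<\pi$, then $\nu$ is identifiable among all L\'evy densities, and the theorems of Nickl and S\"ohl remain valid under their other hypotheses. The constant $\pi$ is optimal.

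Our main result is a converse for every positive $\nu$ whose logarithm has $C^{1/2}$ and $H^{1/2}$ seminorms at most $R$, the regularity imposed by their prior. Once $\Delta\Gamma$ exceeds a fixed polynomial in $R/\eps$, every density of this regularity with the same even part lies within $\eps\lambda$ in $L^1$ of a positive density that generates exactly the same observations as $\nu$. For even densities in the parameter set of the prior with radius $B$, we also show that the supremum of the values of $\Delta\Gamma$ compatible with identifiability is $B$, up to logarithmic factors.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Decompounding is the nonlinear inverse problem of recovering the L\'evy measure of a compound Poisson process from increments over time intervals of length $\Delta$. On the real line the characteristic function of an increment has a distinguished logarithm, and efficient inference is possible for every fixed $\Delta$; see \cite{BG03,NR12,Co18}, and \cite{GMS15} for a Bayesian approach. Nickl and S\"ohl \cite{NS19} proved supremum norm contraction rates and functional Bernstein--von Mises theorems for processes on the circle. There the characteristic function lives on $\Z$, and different L\'evy measures, which we call aliases, may generate the same observations. They exclude aliases by assuming that the intensity satisfies $\lambda\Delta<\pi$, and they show by an example with point masses that this bound is sharp. Work on more general compact spaces \cite{SLLM10,K26} mostly assumes that the jump law is known to be symmetric, so that a real logarithm is available.

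The example in \cite{NS19} concerns the worst L\'evy measure of a given intensity. It leaves open how rarely a \emph{given} process, with a smooth positive L\'evy density $\nu$, may be observed. Each such $\nu$ has a critical distance $\Delta_*(\nu)$ at which the first alias appears. We show that the results of \cite{NS19} extend to all $\Delta<\Delta_*(\nu)$, and that
\begin{equation}\label{intro}
\frac{\pi}{\Gamma(\nu)}\le\Delta_*(\nu)\le\frac{CR^\alpha}{\Gamma(\nu)},\qquad
\Gamma(\nu)=\exp\int_{-1/2}^{1/2}\log\frac{\nu(x)+\nu(-x)}2\,dx .
\end{equation}
Here $C,\alpha$ are absolute constants and $R\ge1$ bounds the $C^{1/2}$ and $H^{1/2}$ seminorms of $\log\nu$. On the parameter set of the prior in \cite{NS19}, $R$ can be taken proportional to the radius $B$ of that set, whereas $\lambda/\Gamma(\nu)$ can be exponentially large in $B$. The admissible range of $\Delta$ can therefore be exponentially larger than the one in \cite{NS19}, and \eqref{intro} locates its end up to a polynomial factor. For even densities we determine the worst case of this factor up to logarithms: it equals $B$.

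The upper bound in \eqref{intro} comes from a stronger statement, which is our main result. The even part of $\nu$ is always identified. We prove that after a polynomial window beyond $1/\Gamma(\nu)$ essentially nothing else is: the aliases of $\nu$ approximate every density that has the same even part and comparable regularity. In particular, a process that jumps mostly to the right can no longer be told from one that jumps mostly to the left. The aliases we construct are positive and differ from $\nu$ by a trigonometric polynomial, but they need not obey the same bound $R$.

The lower bound in \eqref{intro} is a short consequence of Jensen's formula, and it has relatives in signal processing. Band-limited signals can be recovered from samples taken modulo a constant \cite{BKR21,RO19}, and the geometric mean of the spectrum governs the unwrapping of such samples by linear prediction \cite{OTHSW18}. The converse is a problem of weighted approximation by trigonometric polynomials with integer coefficients, under a one-sided pointwise constraint. The use of Minkowski's theorem to find small integer polynomials goes back to Hilbert \cite{H94}. Pritsker \cite{P05} and Smith \cite{S24} treat weights that vary exponentially with the degree, and Ordentlich and Erez \cite{OE12} combine Minkowski's theorem with Toeplitz determinants to find an integer polynomial of small weighted $L^2$-norm. Our upper bound for even densities is a supremum norm version of the latter argument. For the main result, small polynomials are not enough. We need an integer polynomial that follows the weight from above everywhere and from below outside a small set, with only polynomial losses. We obtain it by counting one set of lattice points in two different weighted norms (Proposition~\ref{envelope}).

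Section~\ref{sec:model} introduces the model and recalls what we use from \cite{NS19}. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, except for two statements on polynomials, which are deferred to Sections~\ref{sec:envelope} and~\ref{sec:bernstein}.

\section{Model and prior}\label{sec:model}

\subsection{Basic definitions}

Let $I=(-1/2,1/2]$ with addition modulo one. We write $|x-y|$ for the distance on this circle, $|A|$ for Lebesgue measure, $\|\cdot\|_p$ for the $L^p(I)$-norm, and $\F f(k)=\int_Ie^{2\pi ikx}f(x)dx$. The letters $c,C$ denote positive constants that may change from line to line.

A \emph{L\'evy density} is a function $0\le\nu\in L^1(I)$ with intensity $\lambda=\int_I\nu>0$. The associated process $(Y_t)$ on $I$ jumps at rate $\lambda$, with independent jumps of density $\mu=\nu/\lambda$. We observe $X_i=Y_{i\Delta}-Y_{(i-1)\Delta}$, $i=1,\dots,n$. These variables are i.i.d., with law and characteristic function
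\begin{equation}\label{law}
\PP_\nu=e^{-\Delta\lambda}\sum_{j\ge0}\frac{\Delta^j\nu^{*j}}{j!},\qquad
\phi_\nu(k)=\exp\big(\Delta(\F\nu(k)-\lambda)\big),\quad k\in\Z .
\end{equation}
The distribution functions of $\nu$ and $\mu$ are $V_\nu(t)=\int_{-1/2}^t\nu$ and $M_\nu=V_\nu/\lambda$. The even part of $\nu$ and its geometric mean are
\[
\bar\nu(x)=\frac{\nu(x)+\nu(-x)}2,\qquad\Gamma(\nu)=\exp\int_I\log\bar\nu\ \in[0,\lambda].
\]
Consider the additive group
\[
\T=\Big\{x\mapsto\sum_{k=1}^L2m_k\sin(2\pi kx):\ L\in\mathbb N,\ m_k\in\Z\Big\}
\]
of real trigonometric polynomials whose Fourier coefficients lie in $i\Z$. The following observation underlies the examples in Section~5 of \cite{NS19}.

\begin{lemma}\label{alias}
Let $f\in L^1(I)$ be real valued and $b\in\mathbb R$. If $\F f(k)+b\in2\pi i\Z$ for all $k\in\Z$, then $b=0$ and $f\in2\pi\T$. In particular, two L\'evy densities satisfy $\PP_\nu=\PP_{\nu_0}$ if and only if $\Delta(\nu-\nu_0)\in2\pi\T$.
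\end{lemma}

\begin{proof}
By the Riemann--Lebesgue lemma $b\in2\pi i\Z$, so $b=0$, and only finitely many $\F f(k)$ are nonzero. Hence $f\in2\pi\T$. For the second claim use \eqref{law} with $f=\Delta(\nu-\nu_0)$ and $b=-\int_If$, and note that elements of $\T$ integrate to zero.
\end{proof}

We call $\nu\ne\nu_0$ an \emph{alias} of $\nu_0$ if $\PP_\nu=\PP_{\nu_0}$, and we call $\nu_0$ \emph{identifiable} if it has no alias among all L\'evy densities. The \emph{critical distance} is
\begin{equation}\label{critical}
\Delta_*(\nu_0)=\inf\big\{\Delta>0:\ \Delta\nu_0+2\pi T\ge0\text{ a.e.\ for some }T\in\T\setminus\{0\}\big\},
\end{equation}
with $\inf\emptyset=\infty$. The inequality in \eqref{critical} is preserved when $\Delta$ increases. So $\nu_0$ is identifiable for all $\Delta<\Delta_*(\nu_0)$ and for no $\Delta>\Delta_*(\nu_0)$.

Regularity will be measured by $[f]=[f]_\infty+[f]_2$, where
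\begin{equation}\label{seminorms}
\begin{split}
[f]_\infty&=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^{1/2}},\\
[f]_2^2&=\sum_{k\ge1}k|\F f(k)|^2=\int_I\int_I\frac{|f(x)-f(y)|^2}{8\sin^2\pi(x-y)}\,dx\,dy .
\end{split}
\end{equation}
The last identity holds for real $f$, by Parseval's formula.

\subsection{Prior and posterior}\label{sec:prior}

Let $(\psi_{lk})$ be a periodised Daubechies basis of $L^2(I)$, with $\psi_{-1,0}=1$, of regularity larger than a given $s>5/2$. Put $a_l=2^{-l}(l^2+1)^{-1}$ and
\[
\mathcal V_B=\big\{\nu=e^v:\ |\langle v,\psi_{lk}\rangle|\le Ba_l\text{ for all }l,k\big\}.
\]
This set is compact in $C(I)$, and its elements are uniformly bounded away from zero. The wavelet characterisations of $C^{1/2}$ and $H^{1/2}$ (Section~4.3 in \cite{GN16}) give
\begin{equation}\label{box}
[\log\nu]\le CB\qquad\text{for all }\nu\in\mathcal V_B,
\end{equation}
where $C$ depends only on the basis. Under the prior $\Pi$ of \cite{NS19}, the $2^J\approx n^{1/(2s+1)}$ coefficients of $v=\log\nu$ with $l<J$ are independent and uniform on $(-Ba_l,Ba_l)$, and all others vanish. We write $\Pi(\cdot\,|X)$ for the posterior given $X_1,\dots,X_n$, and $\nu_0=e^{v_0}$ for the true density.

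\begin{assumption}\label{ass}
The density $\nu_0$ belongs to $C^s(I)\cap\mathcal V_{B-\gamma}$, where $s>5/2$ and $0<\gamma<B$.
\end{assumption}

Under Assumption~\ref{ass}, and if $\lambda\Delta<\pi$ throughout the support of the prior, the following limits in $\PP_{\nu_0}$-probability are proved in \cite{NS19}.
\begin{enumerate}
\item[(A)] For every $r>3$, $\Pi(\|\nu-\nu_0\|_\infty>n^{-s/(2s+1)}\log^rn\,|X)\to0$.
\item[(B)] With the efficient centrings $\hat V,\hat M,\hat\lambda=\hat V(1/2)$ of \cite[Section~3.4]{NS19}, the posterior laws of $\sqrt n(V_\nu-\hat V)$ and $\sqrt n(M_\nu-\hat M)$ in $L^\infty(I)$, and of $\sqrt n(\lambda-\hat\lambda)$ in $\mathbb R$, converge weakly to the centred Gaussian laws that attain the information bound. The multi-scale theorem of \cite[Section~3.3]{NS19}, from which these limits follow, holds as well.
\end{enumerate}
The proof has two stages. Section~5 of \cite{NS19} uses the intensity bound to show that, for every $r>1$ and $K$ large enough, the posterior probability of
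\begin{equation}\label{local}
\|v-v_0\|_2\le Kn^{-\frac{s-1/2}{2s+1}}\log^rn,\qquad\|v-v_0\|_\infty\le Kn^{-\frac{s-1}{2s+1}}\log^rn
\end{equation}
tends to one. Sections~4 and~6 of \cite{NS19} then derive (A) and (B) from this localisation and Assumption~\ref{ass}, with no further use of the intensity bound. We quote this second stage. It is needed only for the last sentence of Theorem~\ref{bayes}a).

\section{Main results}\label{sec:results}

\subsection{Inference below the critical distance}

In the condition $\lambda\Delta<\pi$, the arithmetic mean $\lambda$ of $\bar\nu$ can be replaced by the geometric mean, with the same constant.

\begin{theorem}\label{geometric}
Every L\'evy density satisfies $\Delta_*(\nu)\ge\pi/\Gamma(\nu)$, where $\pi/0=\infty$. The infimum of $\Delta_*(\nu)\Gamma(\nu)$ over positive real-analytic densities equals $\pi$.
\end{theorem}

Aliasing is also the only obstruction to extending the results of \cite{NS19} to larger distances.

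\begin{theorem}\label{bayes}
Grant Assumption~\ref{ass}, with arbitrary $B$.

a) Suppose $\Delta<\Delta_*(\nu_0)$, as is the case when $\Delta\Gamma(\nu_0)<\pi$. Then for $K$ large enough
\[
\Pi\big(\|\nu-\nu_0\|_2>Kn^{-s/(2s+1)}\sqrt{\log n}\,\big|X\big)\to0
\]
in $\PP_{\nu_0}$-probability, and the posterior probability of \eqref{local} tends to one. Consequently (A) and (B) hold.

b) Suppose $\Delta>\Delta_*(\nu_0)$. Then $\nu_0$ has an alias which satisfies Assumption~\ref{ass} for a possibly larger $B$. No procedure is consistent for $\nu$, $V_\nu$ or $M_\nu$ at both densities.
\end{theorem}

\subsection{A lower bound for every density}

By Lemma~\ref{alias} the observations always determine $\bar\nu$. The next theorem shows that, shortly beyond the range of Theorem~\ref{geometric}, they determine little more.

\begin{theorem}\label{main}
There are absolute constants $C,\alpha$ with the following property. Let $R\ge1$ and $0<\eps<1$. Let $\nu_0,\nu_1$ be positive L\'evy densities with the same even part $\bar\nu$, and hence the same intensity $\lambda$, such that $[\log\nu_0]\le R$ and $[\log\nu_1]\le R$. If
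\begin{equation}\label{far}
\Delta\Gamma(\nu_0)\ge C(R/\eps)^\alpha,
\end{equation}
then there is a positive L\'evy density $\nu$, differing from $\nu_0$ by a trigonometric polynomial, such that
\[
\PP_\nu=\PP_{\nu_0},\qquad\|\nu-\nu_1\|_1\le\eps\lambda,\qquad\big|\{|\nu-\nu_1|>\eps\bar\nu\}\big|\le\eps .
\]
\end{theorem}

By the triangle inequality, for every sample size and every estimator $\tilde M$ we then have
\[
\max_{\nu'\in\{\nu_0,\nu\}}\mathbb E_{\nu'}\|\tilde M-M_{\nu'}\|_\infty\ge\tfrac12\big(\|M_{\nu_0}-M_{\nu_1}\|_\infty-\eps\big).
\]
Theorems~\ref{geometric} and~\ref{main} also determine the critical distance on the logarithmic scale.

\begin{corollary}\label{cutoff}
If $\nu$ is positive and $[\log\nu]\le R$ with $R\ge1$, then $\pi\le\Delta_*(\nu)\Gamma(\nu)\le CR^\alpha$. Thus, with $\bar\mu=\bar\nu/\lambda$ and an absolute implied constant,
\[
\log\big(\lambda\Delta_*(\nu)\big)=\int_I\log\frac1{\bar\mu}+O\big(\log(2R)\big).
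\]
\end{corollary}

The left hand side is the logarithm of the critical expected number of jumps between two observations. The integral is the Kullback--Leibler divergence of the uniform law with respect to the symmetrised jump law.

\begin{example}
Take von Mises jumps, $\mu(x)=c_\kappa^{-1}e^{\kappa\cos2\pi(x-m)}$ with $\kappa\ge2$. Then $[\log\mu]\le C\kappa$, $\log c_\kappa=\kappa+O(\log\kappa)$ and
\[
\bar\mu(x)=c_\kappa^{-1}e^{\kappa\cos(2\pi m)\cos(2\pi x)}\cosh\big(\kappa\sin(2\pi m)\sin(2\pi x)\big).
\]
Since $\log\cosh y=|y|+O(1)$, Corollary~\ref{cutoff} gives
\[
\log(\lambda\Delta_*)=\kappa\Big(1-\frac2\pi|\sin2\pi m|\Big)+O(\log\kappa).
\]
For $m=1/4$ these laws converge weakly, as $\kappa\to\infty$, to the point mass used in \cite{NS19} to show that $\lambda\Delta<\pi$ is sharp. Yet they remain identifiable up to $\lambda\Delta=e^{(1-2/\pi)\kappa+O(\log\kappa)}$. Now fix $\eps$ and apply Theorem~\ref{main} with $\nu_1=\nu_0(-\cdot)$. After multiplying the critical distance by a power of $\kappa$, the same observations are generated by a jump density that is $\eps$-close in $L^1$ to the von Mises density centred at $-1/4$.
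\end{example}

The exceptional set in Theorem~\ref{main} cannot be removed. Every $T\in\T$ has $T(1/4)\in2\Z$, so continuous aliases agree at $1/4$ as long as $\Delta\bar\nu(1/4)<2\pi$. For $\bar\nu(x)=e^{\kappa\cos4\pi x}$, which has geometric mean one, this lasts until $\Delta=2\pi e^\kappa$. So the theorem cannot be proved by uniform approximation relative to $\bar\nu$.

\subsection{The width of the transition}

A polynomial factor in Corollary~\ref{cutoff} is unavoidable. For even densities in $\mathcal V_B$ we can determine its order. Here the true density is even, but the competing densities are unrestricted, as before.

\begin{theorem}\label{window}
a) If $\nu$ is even and positive, and $[\log\nu]\le R$ with $R\ge2$, then $\Delta_*(\nu)\Gamma(\nu)\le CR\sqrt{\log R}$ for an absolute constant $C$.

b) There are constants $c,C$, depending only on the wavelet basis, such that for all large $B$
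\[
\frac{cB}{\log^4B}\le\sup\big\{\Delta_*(\nu)\Gamma(\nu):\ \nu\in\mathcal V_B\text{ even}\big\}\le CB\sqrt{\log B}.
\]
The lower bound holds already for the supremum over $C^\infty$ densities.
\end{theorem}

In particular, the exponent in Theorem~\ref{main} must satisfy $\alpha\ge1$. Our proof gives $\alpha=68$ and does not attempt to optimise it. We do not know the best exponent in Theorem~\ref{main}, nor in Corollary~\ref{cutoff} for densities that are not even.

\subsection{Concluding remarks}

\noindent\textbf{Choosing the logarithm:} When $\Delta\Gamma(\nu)<\pi$, the correct branch of $\log\phi_\nu$ can be found by linear prediction, following the idea in \cite{OTHSW18}. Szeg\H o's theorem (Chapter~2 in \cite{Si05}) states that $\Gamma(\nu)$ is the infimum of $\int_I|q(e^{2\pi ix})|^2\bar\nu(x)dx$ over polynomials with $q(0)=1$. As $\bar\nu$ is even, real coefficients suffice. Choose $q$ with integral below $\pi/\Delta$, which requires only knowledge of $\bar\nu$, and write $q(z)^2=1+\sum_{j\ge1}b_jz^j$. The numbers $y_k=\Delta\operatorname{Im}\F\nu(k)$ satisfy
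\[
\Big|y_k+\sum_{j\ge1}b_jy_{k+j}\Big|\le\Delta\int_I|q|^2\nu=\Delta\int_I|q|^2\bar\nu<\pi .
\]
So $y_k$ is the value of $\arg\phi_\nu(k)$ nearest to $-\sum_jb_jy_{k+j}$. The principal value is correct for all large $k$, and the recursion, started at any sufficiently high frequency, recovers the others. The choice $q=1$ is the principal branch used in \cite{NS19}.

\smallskip
\noindent\textbf{Infinite intensity:} The criterion $\Delta\Gamma(\nu_0)<\pi$ also identifies the L\'evy density and the diffusion coefficient $\varsigma^2$ among L\'evy processes on the circle with $\int_Ix^2\nu(x)dx<\infty$. Indeed, the characteristic exponent $\Psi$ satisfies
\[
2\Psi(k)-\Psi(k+1)-\Psi(k-1)=4\pi^2\varsigma^2+\F\big[(2-2\cos2\pi x)\nu\big](k).
\]
If two such processes have the same law at time $\Delta$, Lemma~\ref{alias} gives $\varsigma^2=\varsigma_0^2$ and $\Delta(2-2\cos2\pi x)(\nu-\nu_0)\in2\pi\T$. Since $\int_I\log(2-2\cos2\pi x)dx=0$, the argument of Section~\ref{sec:geometric} applies unchanged. We make no claim about posterior asymptotics in this case.

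\smallskip
\noindent\textbf{Sample size:} Theorem~\ref{bayes}a) concerns $n\to\infty$ for fixed $\nu_0$ and $\Delta$. The information bound of \cite{NS19} for $\lambda$ equals $(e^{\lambda\Delta}-1)/\Delta^2$, so large values of $\lambda\Delta$ call for very large samples. The impossibility results hold for every $n$.

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Integer polynomials in weighted norms}\label{sec:weighted}

We regard a polynomial $p(z)$ as a function on $I$ through $z=e^{2\pi ix}$. By Jensen's formula, $\int_I\log|p|$ is at least the logarithm of the modulus of the leading coefficient. If $T\in\T$ has degree $L$, then $iz^LT$ is a polynomial with integer coefficients. Hence
\begin{equation}\label{mahler}
\int_I\log|T|\ge0\qquad\text{for all }T\in\T\setminus\{0\}.
\end{equation}

Let $\mathcal P_N$ be the space of polynomials of degree less than $N$ with real coefficients, and $\mathcal L_N\subset\mathcal P_N$ the lattice of those with integer coefficients. Let $w$ be an even measurable weight, bounded away from zero and infinity. Then $\int_Ip\bar qw$ is a real inner product on $\mathcal P_N$, and we denote its norm by $\|\cdot\|_w$. Jensen's inequality gives
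\begin{equation}\label{monic}
\|p\|_w^2\ge\exp\int_I\log(|p|^2w)\ge\exp\int_I\log w\qquad\text{for monic }p .
\end{equation}
The squared covolume of $\mathcal L_N$ in this Euclidean space is the Toeplitz determinant $D_N=\det(\F w(j-k))_{0\le j,k<N}$.

Suppose that $w=e^W$ with $\int_IW=0$ and $[W]_2<\infty$. The strong Szeg\H o theorem, in the form due to Ibragimov (Chapter~6 in \cite{Si05}), states that $D_N\to\exp([W]_2^2)$. The ratio $D_{N+1}/D_N$ is the squared norm of the monic orthogonal polynomial of degree $N$, so it is at least one by \eqref{monic}. Therefore
\begin{equation}\label{covol}
\operatorname{covol}(\mathcal L_N,\|\cdot\|_w)\le\exp\big([W]_2^2/2\big)\qquad\text{for all }N .
\end{equation}

We need a weighted inequality of Bernstein type, which is proved in Section~\ref{sec:bernstein}.

\begin{lemma}\label{bernstein}
Let $N\ge2$, $w=e^W$ with $[W]_\infty\le\sqrt N$, and $f=p\sqrt w$ with $p\in\mathcal P_N$. Then $[f]_\infty\le C\sqrt N\|f\|_\infty$. In particular $|f|\ge\|f\|_\infty/2$ on an arc of length $c/N$, and $\|f\|_\infty^2\le CN\|p\|_w^2$. The constants are absolute.
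\end{lemma}

The key to Theorem~\ref{main} is the following proposition, proved in Section~\ref{sec:envelope}.

\begin{proposition}\label{envelope}
Let $R\ge1$ and $0<\delta<1$. Let $w=e^W$ be even, with $\int_IW=0$ and $[W]\le R$. Put $N=\lceil2R^2/\delta\rceil$ and $\tau=2/\delta^2$. There is an even trigonometric polynomial $S\ge0$ with integer Fourier coefficients such that $\sigma=Sw/\tau$ satisfies
\[
|\{\sigma<1\}|\le\delta,\qquad\|\sigma\|_\infty\le CN^3,\qquad[\sigma]_\infty\le CN^{7/2},
\]
where $C$ is absolute.
\end{proposition}

\subsection{Proof of Theorem~\ref{geometric}}\label{sec:geometric}

Let $\nu'$ be an alias of $\nu$, so that $\nu'-\nu=2\pi T/\Delta$ with $T\in\T\setminus\{0\}$. As $T$ is odd, both densities have even part $\bar\nu$, and both lie between $0$ and $2\bar\nu$. Thus $\pi|T|\le\Delta\bar\nu$. Taking logarithms, integrating and using \eqref{mahler} gives $\pi\le\Delta\Gamma(\nu)$.

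For sharpness we smooth the second example in Section~5 of \cite{NS19}. For $\eta>0$ let
\[
\nu_\eta(x)=\tfrac12\Big(\sin2\pi x+\sqrt{\sin^22\pi x+\eta}\Big).
\]
This density is positive and analytic. With $T=-2\sin2\pi x$ we have $4\pi\nu_\eta+2\pi T=4\pi\nu_\eta(-\cdot)>0$, so $\Delta_*(\nu_\eta)\le4\pi$. By monotone convergence, $\Gamma(\nu_\eta)\to\frac12\exp\int_I\log|\sin2\pi x|dx=\frac14$ as $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{bayes}}

a) In this proof constants may depend on $B,\Delta,\nu_0$ and the basis. The measures $b\delta_0+g(x)dx$, with $b\in\mathbb R$ and real $g\in L^2(I)$, form a commutative Banach algebra $\mathcal A$ under convolution, with norm $|b|+\|g\|_2$. In this algebra $\PP_\nu=\exp(\Delta(\nu-\lambda\delta_0))$.

For $\nu\in\mathcal V_B$, \eqref{law} shows that the density of $\PP_\nu$ with respect to $\delta_0+dx$ is bounded above and away from zero, uniformly in $\nu$. The exponential map is Lipschitz on bounded sets. So the Hellinger distance $d_H$ satisfies
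\begin{equation}\label{hell}
d_H(\PP_\nu,\PP_{\nu'})\approx\|\PP_\nu-\PP_{\nu'}\|_{\mathcal A}\lesssim\|\nu-\nu'\|_2\approx\|v-v'\|_2\qquad\text{on }\mathcal V_B .
\end{equation}
For the same reason, the Kullback--Leibler divergence and the second moment of the log-likelihood ratio are bounded by a multiple of $d_H^2$.

Let $\eps_n=K_0n^{-s/(2s+1)}\sqrt{\log n}$, so that $n\eps_n^2\approx K_0^22^J\log n$. By Theorem~2.1 in \cite{GGV00}, the posterior contracts in $d_H$ at rate $\eps_n$ under two conditions. The first is that the $\eps_n$-packing number of the support of the prior is at most $e^{n\eps_n^2}$. This follows from \eqref{hell} for large $K_0$, because $v$ ranges over a bounded subset of a Euclidean space of dimension $2^J$. The second is that the prior gives mass at least $e^{-Cn\eps_n^2}$ to the set on which the divergence and the second moment are at most $\eps_n^2$. With prior probability at least $(c/n)^{2^J}$, each coefficient of $v$ with $l<J$ is within $1/n$ of that of $v_0$. On this event $\|v-v_0\|_2\le2^{J/2}/n+C2^{-Js}=o(\eps_n)$, which gives the second condition.

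We next show that there is $c>0$ such that
\begin{equation}\label{stab}
\|\nu-\nu_0\|_2\lesssim\|\PP_\nu-\PP_{\nu_0}\|_{\mathcal A}\qquad\text{if }\nu\in\mathcal V_B,\ \|\PP_\nu-\PP_{\nu_0}\|_{\mathcal A}\le c .
\end{equation}
The measure $\PP_{\nu_0}$ is invertible in $\mathcal A$, and $\xi=\PP_\nu*\PP_{\nu_0}^{-1}-\delta_0$ has norm at most $C\|\PP_\nu-\PP_{\nu_0}\|_{\mathcal A}$. If $\|\xi\|_{\mathcal A}\le1/2$, the power series of $\log(\delta_0+\xi)$ converges to an element $b\delta_0+g$ of norm at most $2\|\xi\|_{\mathcal A}$. Taking Fourier coefficients gives
\[
\exp\big(b+\F g(k)\big)=\exp\big(\Delta\F(\nu-\nu_0)(k)-\Delta(\lambda-\lambda_0)\big),\qquad k\in\Z .
\]
By Lemma~\ref{alias}, $\Delta(\nu-\nu_0)=g+2\pi T$ for some $T\in\T$. It remains to see that $T=0$ when $c$ is small.

Otherwise there are $\nu_j\in\mathcal V_B$ with $\|g_j\|_2\to0$ and $T_j\ne0$. By compactness we may assume that $\nu_j$ converges uniformly to some $\nu_\infty\in\mathcal V_B$. Then $T_j$ converges in $L^2$. Distinct elements of $\T$ are at distance at least $\sqrt2$, so $T_j$ is eventually equal to a fixed $T\ne0$. Hence $\nu_\infty$ is an alias of $\nu_0$, contrary to $\Delta<\Delta_*(\nu_0)$. This proves \eqref{stab}.

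By \eqref{hell} and \eqref{stab}, both $\|\nu-\nu_0\|_2$ and $\|v-v_0\|_2$ are $O(\eps_n)$ with posterior probability tending to one. As $v$ has no coefficients at levels $l\ge J$, we then also have
\[
\|v-v_0\|_\infty\lesssim2^{J/2}\eps_n+2^{-Js}\lesssim n^{-\frac{s-1/2}{2s+1}}\sqrt{\log n}.
\]
These bounds imply \eqref{local}. Statements (A) and (B) follow from the second stage of the proof in \cite{NS19}, quoted in Section~\ref{sec:prior}.

b) Choose $\Delta'<\Delta$ and $T\in\T\setminus\{0\}$ with $\Delta'\nu_0+2\pi T\ge0$. The alias $\nu_0+2\pi T/\Delta$ is at least $(1-\Delta'/\Delta)\nu_0>0$ and lies in $C^s$. The wavelet coefficients of its logarithm are therefore $O(2^{-l(s+1/2)})=O(a_l)$. It has the same intensity as $\nu_0$, so the two functions $V_\nu$ differ, and so do the two functions $M_\nu$. \qed

\subsection{Proof of Theorem~\ref{main} and Corollary~\ref{cutoff}}

We look for $\nu$ of the form $\nu_0+(2\pi/\Delta)ST$. The factor $S$ comes from Proposition~\ref{envelope} and accounts for the exponentially large variations of $\bar\nu$. The factor $T\in\T$ then has to approximate a function of only polynomial size, and can be found by rounding.

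Write $\Gamma=\Gamma(\nu_0)$, $v_i=\log\nu_i$ and $W=\log(\Gamma/\bar\nu)$. The function $W$ is even and integrates to zero. Moreover
\[
|W(x)-W(y)|\le\max\big(|v_0(x)-v_0(y)|,|v_0(-x)-v_0(-y)|\big),
\]
so \eqref{seminorms} gives $[W]_\infty\le R$ and $[W]\le2R$. In particular $\bar\nu\ge\|\bar\nu\|_\infty/e$ on an arc of length $R^{-2}$, whence
\begin{equation}\label{supbar}
\|\bar\nu\|_\infty\le3R^2\lambda .
\end{equation}
We also have $\nu_i=\bar\nu(1+u_i)$, where
\[
u_i(x)=\tanh\frac{v_i(x)-v_i(-x)}2
\]
is odd, $|u_i|<1$ and $[u_i]_\infty\le R$.

Set $\eta=\eps/10$ and $\delta=\eta/R^2$. Apply Proposition~\ref{envelope} with $2R$ in place of $R$, so that $N\le CR^4/\eta$ and $\tau=2R^4/\eta^2$. We obtain $S$ and $\sigma$ with
\begin{equation}\label{scale}
\frac{2\pi}\Delta S=t\sigma\bar\nu,\qquad t:=\frac{2\pi\tau}{\Delta\Gamma}.
\end{equation}
Define the odd function $h$ and the tolerance $\beta$ by
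\[
h=\frac{(1-\eta)u_1-u_0}{\sigma+\eta},\qquad\beta=\frac\eta{\|\sigma\|_\infty+1}\ge c\eta N^{-3}.
\]
Then $[h]_\infty\le2R/\eta+2[\sigma]_\infty/\eta^2\le CN^{7/2}\eta^{-2}$. The Fej\'er mean $h_L=\sum_{k\le L}2b_k\sin2\pi kx$ of $h$ satisfies $\|h-h_L\|_\infty\le C[h]_\infty L^{-1/2}$. This is at most $\beta/2$ for some $L\le CN^{13}\eta^{-6}$. Rounding each $b_k/t$ to a nearest integer produces $T\in\T$ with $\|tT-h_L\|_\infty\le tL$. We have $tL\le\beta/2$ as soon as $\Delta\Gamma\ge4\pi\tau L/\beta$, and
\[
4\pi\tau L/\beta\le C\tau N^{16}\eta^{-7}\le CR^{68}\eps^{-25}.
\]
So \eqref{far} with $\alpha=68$ ensures that $\|tT-h\|_\infty\le\beta$.

The product $ST$ is a real trigonometric polynomial with Fourier coefficients in $i\Z$, so $ST\in\T$. Put $\nu=\nu_0+(2\pi/\Delta)ST$. By \eqref{scale}, $\nu=\nu_0+\bar\nu\sigma tT=\bar\nu(1+u)$, where
\begin{equation}\label{convex}
u=\frac\eta{\sigma+\eta}\,u_0+\frac\sigma{\sigma+\eta}\,\tilde u,\qquad\tilde u=u_0+(\sigma+\eta)tT .
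\end{equation}
By the choice of $h$ and $\beta$,
\[
|\tilde u-(1-\eta)u_1|=(\sigma+\eta)|tT-h|\le\eta .
\]
Hence $|\tilde u|<1$ and $|\tilde u-u_1|\le2\eta$. Since \eqref{convex} is a convex combination, $|u|<1$ everywhere, including the points where $\sigma$ is small. Thus $\nu$ is a positive L\'evy density, and $\PP_\nu=\PP_{\nu_0}$ by Lemma~\ref{alias}.

On $\{\sigma\ge1\}$ the first weight in \eqref{convex} is at most $\eta$, so $|u-u_1|\le4\eta$ there. The complement has measure at most $\delta\le\eps$, and on it $|u-u_1|\le2$. This proves the last claim of the theorem. Together with \eqref{supbar} it also gives
\[
\|\nu-\nu_1\|_1=\int_I\bar\nu|u-u_1|\le4\eta\lambda+6\delta R^2\lambda=\eps\lambda .
\]

For Corollary~\ref{cutoff}, the lower bound is Theorem~\ref{geometric}. For the upper bound consider the two targets $\nu_\pm=\bar\nu(1\pm\frac12\sin2\pi x)$. They have even part $\bar\nu$, and $[\log\nu_\pm]\le CR$. If $\Delta\Gamma(\nu)\ge CR^\alpha$ with $C$ large enough, Theorem~\ref{main} applies to both with $\nu_0=\nu$ and $\eps=1/8$. If both resulting densities were equal to $\nu$, we would have $|\sin2\pi x|\le1/4$ outside a set of measure $1/4$, which is false. So one of them is an alias. The final formula follows from $\log(\lambda/\Gamma(\nu))=\int_I\log(1/\bar\mu)$. \qed

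\subsection{Proof of Theorem~\ref{window}}

a) Let $\Gamma=\Gamma(\nu)$, $w=e^W=(\Gamma/\nu)^2$ and $N=\lceil4R^2\rceil$. Then $W$ is even, $\int_IW=0$ and $[W]\le\sqrt N$. Let $p$ be a standard Gaussian vector in $(\mathcal P_N,\|\cdot\|_w)$ and put $f=p\sqrt w$. By Lemma~\ref{bernstein}, the real and imaginary parts of $f(x)$ are centred Gaussian variables of variance at most $CN$. By the same lemma, $\|f\|_\infty$ is at most twice the maximum of $|f|$ over a fixed grid of at most $CN$ points. A union bound shows that, for a large absolute constant $C_1$, the symmetric convex body
\[
\mathcal K=\big\{p\in\mathcal P_N:\ \|p\sqrt w\|_\infty\le C_1\sqrt{N\log N}\big\}
\]
has Gaussian measure at least $1/2$. Its Euclidean volume is therefore at least $(2\pi)^{N/2}/2>1$.

By \eqref{covol} the covolume of $\mathcal L_N$ is at most $e^{N/2}<2^N$. So the volume of $4\mathcal K$ exceeds $2^N$ times the covolume, and Minkowski's theorem (Chapter~III in \cite{Ca59}) yields a nonzero $p\in\mathcal L_N\cap4\mathcal K$. The function $T=2\operatorname{Im}(zp)$ belongs to $\T\setminus\{0\}$, and $|T|\le8C_1\sqrt{N\log N}\,\nu/\Gamma$. By \eqref{critical},
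\[
\Delta_*(\nu)\Gamma\le16\pi C_1\sqrt{N\log N}\le CR\sqrt{\log R}.
\]

b) The upper bound follows from a) and \eqref{box}. For the lower bound we construct a set $U$ of small measure on which no bounded nonzero element of $\T$ can be uniformly small, and then make $\nu$ small on $U$. The set is found by the random hitting set argument familiar from \cite{HW87}.

Let $t>4$ be a large integer and $D=\lceil t^2\log^2t\rceil$. Let $\mathcal G$ be the set of functions on $\{0,\dots,D-1\}$ of the form
\[
g(j)=\sum_{r=1}^{t^2}c_re^{2\pi ik_rj/D},\qquad k_r\in\{0,\dots,D-1\},\quad c_r\in t^{-4}(\Z+i\Z),\quad|c_r|\le2t .
\]
Then $\#\mathcal G\le(CDt^{10})^{t^2}$. Call $g\in\mathcal G$ \emph{spread} if $|g(j)|\ge1/(2t)$ for at least $D/2$ indices $j$. Draw $\lceil\log_2\#\mathcal G\rceil+1$ indices independently and uniformly. By a union bound, with probability at least $1/2$ every spread $g$ has $|g(j)|\ge1/(2t)$ at one of them. Fix such a set $H$ of indices, and put
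\[
U=\bigcup_{j\in H}\big[j/D,(j+1)/D\big),\qquad\text{so that}\qquad|U|\le\frac{Ct^2\log t}D\le\frac C{\log t}.
\]
We claim that
\begin{equation}\label{hit}
\sup_U|T|\ge\frac1{4t}\qquad\text{for all }T\in\T\setminus\{0\}\text{ with }\|T\|_\infty\le t .
\end{equation}
Let $E=\{|T|\ge1/t\}$. By \eqref{mahler}, $0\le|E|\log t-(1-|E|)\log t$, so $|E|\ge1/2$. By averaging there is $y\in[0,1/D)$ such that $y+j/D\in E$ for at least $D/2$ indices $j$. Parseval's identity shows that $T$ has at most $t^2$ nonzero Fourier coefficients, each of modulus at most $t$, whatever its degree. Reduce the frequencies of $j\mapsto T(y+j/D)$ modulo $D$ and round the coefficients. This gives $g\in\mathcal G$ with $|T(y+j/D)-g(j)|\le t^{-2}\le1/(4t)$ for all $j$. This $g$ is spread, so $|T(y+j/D)|\ge1/(4t)$ for some $j\in H$. This proves \eqref{hit}.

Let $\chi$ be the indicator of the $1/(2D)$-neighbourhood of $U\cup(-U)$, convolved with a smooth even probability density rescaled to have support $[-1/(2D),1/(2D)]$. Then $\chi$ is smooth and even, $0\le\chi\le1$, $\chi=1$ on $U$, $\|\chi'\|_\infty\le CD$ and $\int_I\chi\le4|U|$. Define $\nu=t^{-3\chi}$. Its geometric mean satisfies $\Gamma(\nu)\ge\exp(-12|U|\log t)\ge c$.

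Suppose that $\Delta\nu+2\pi T\ge0$ with $\Delta\le2\pi t$ and $T\in\T$. Since $\nu$ is even and $T$ is odd, $|T|\le t\nu$. Hence $\|T\|_\infty\le t$, and $|T|\le t^{-2}<1/(4t)$ on $U$. By \eqref{hit}, $T=0$. Thus $\Delta_*(\nu)\ge2\pi t$ and $\Delta_*(\nu)\Gamma(\nu)\ge ct$.

Finally, $|\langle\log\nu,1\rangle|\le C$. For $l\ge0$ the wavelets have mean zero, support of length $O(2^{-l})$ and $L^1$-norm $O(2^{-l/2})$. Therefore
\[
\frac{|\langle\log\nu,\psi_{lk}\rangle|}{a_l}\le C(\log t)\,2^{l/2}(l^2+1)\min(1,D2^{-l})\le C(\log t)\sqrt D\log^2D\le Ct\log^4t .
\]
So $\nu\in\mathcal V_B$ if we take $t=\lfloor cB/\log^4B\rfloor$ with $c$ small enough. \qed

\section{Proof of Proposition~\ref{envelope}}\label{sec:envelope}

We take for $S$ a sum of squared moduli of short lattice vectors that controls all short lattice vectors. If $S$ were small on a large set, the weight could be increased on that set without making these vectors much longer. By \eqref{monic} the lattice would then be too sparse to hold as many short vectors as \eqref{covol} provides.

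\smallskip
\emph{Step 1: construction and upper bounds.} Put $\rho=4\sqrt N/\delta$, so that $\tau=\rho^2/(8N)$, and consider the finite set
\[
\mathcal C=\{p\in\mathcal L_N:\ \|p\|_w\le2\rho\}.
\]
Among the bases of $\operatorname{span}\mathcal C$ contained in $\mathcal C$, choose one, $p_1,\dots,p_r$, that spans a parallelepiped of maximal volume. Define
\[
S=\sum_{i=1}^r|p_i|^2,
\]
where $r\le N$ and an empty sum is zero. This is a nonnegative even trigonometric polynomial with integer Fourier coefficients. By maximality and Cramer's rule, each $p\in\mathcal C$ is a linear combination of the $p_i$ with coefficients in $[-1,1]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{dominate}
|p(x)|\le\sqrt{NS(x)}\qquad\text{for all }x\in I,\ p\in\mathcal C ,
\end{equation}
and this bound extends to the convex hull of $\mathcal C$.

Since $N\ge2$ and $[W]_\infty\le R\le\sqrt N$, Lemma~\ref{bernstein} applies to $f_i=p_i\sqrt w$. It yields
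\[
\|f_i\|_\infty^2\le CN\rho^2\le CN^2\tau,\qquad\big[|f_i|^2\big]_\infty\le2\|f_i\|_\infty[f_i]_\infty\le CN^{5/2}\tau .
\]
Summing over $i$ gives the bounds on $\|\sigma\|_\infty$ and $[\sigma]_\infty$. It remains to bound the measure of the symmetric set $A=\{Sw<\tau\}$.

\smallskip
\emph{Step 2: many lattice points in a ball.} Let $\omega_N$ be the volume of the Euclidean unit ball in dimension $N$. Average the number of lattice points in a closed $\|\cdot\|_w$-ball of radius $\rho$ over centres in a fundamental domain. The result is $\omega_N\rho^N$ divided by the covolume; this is Blichfeldt's argument, see \cite{Ca59}. By \eqref{covol}, some ball of radius $\rho$ therefore contains a nonempty set $\mathcal X\subset\mathcal L_N$ with
\begin{equation}\label{many}
\#\mathcal X\ge\omega_N\rho^Ne^{-R^2/2}.
\end{equation}
Let $q$ be the nearest point to the centre of this ball in the convex hull of $\mathcal X$. Projection onto a closed convex set is a contraction, so $\|p-q\|_w\le\rho$ for all $p\in\mathcal X$. Furthermore $p-q$ is a convex combination of the differences $p-p'$, $p'\in\mathcal X$, and these belong to $\mathcal C$. By \eqref{dominate}, $|p-q|^2w\le N\tau$ on $A$.

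Introduce the even weight $w'=w(1+3\cdot1_A)$. We have shown that
\begin{equation}\label{newball}
\|p-q\|_{w'}^2\le\rho^2+3N\tau|A|=\rho^2\big(1+\tfrac38|A|\big)\qquad\text{for all }p\in\mathcal X .
\end{equation}

\smallskip
\emph{Step 3: packing in the new norm.} Let $\Phi_0,\dots,\Phi_{N-1}$ be the monic orthogonal polynomials in $(\mathcal P_N,\|\cdot\|_{w'})$. Inequality \eqref{monic} requires no regularity of the weight, and $\int_I\log w'=|A|\log4$. Hence $\|\Phi_k\|_{w'}\ge2^{|A|}$ for all $k$.

Use the orthonormal basis $\Phi_k/\|\Phi_k\|_{w'}$ as coordinates. If $p\ne p'$ are lattice points and $p-p'$ has degree $k$, then the $k$-th coordinate of $p-p'$ is a nonzero integer multiple of $\|\Phi_k\|_{w'}$. So the open coordinate cubes of side $2^{|A|}$ centred at the points of $\mathcal X$ are disjoint. Their side is at most $2$, so their circumradius is at most $\sqrt N$. By \eqref{newball} they all lie in the $\|\cdot\|_{w'}$-ball around $q$ of radius $\rho(1+\frac3{16}|A|)+\sqrt N$. Comparing volumes gives
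\begin{equation}\label{few}
\#\mathcal X\cdot2^{N|A|}\le\omega_N\rho^N\Big(1+\frac3{16}|A|+\frac{\sqrt N}\rho\Big)^N .
\end{equation}
Combine \eqref{many} and \eqref{few}, take logarithms and divide by $N$:
\[
\Big(\log2-\frac3{16}\Big)|A|\le\frac{R^2}{2N}+\frac{\sqrt N}\rho\le\frac\delta4+\frac\delta4 .
\]
Since $\log2-3/16>1/2$, we conclude that $|A|\le\delta$. \qed

\section{Proof of Lemma~\ref{bernstein}}\label{sec:bernstein}

Let $\tilde W$ be the harmonic extension of $W$ to the unit disc, and set $\tilde W(\zeta)=\tilde W(1/\bar\zeta)$ for $|\zeta|>1$. The function $\log|p|+\tilde W/2$ is subharmonic in the disc and at most $\log\|f\|_\infty$ on its boundary. The same holds with $p$ replaced by the reversed polynomial $\zeta^N\overline{p(1/\bar\zeta)}$. By the maximum principle,
\begin{equation}\label{walsh}
|p(\zeta)|\le\|f\|_\infty\max(1,|\zeta|)^Ne^{-\tilde W(\zeta)/2},\qquad\zeta\in\mathbb C .
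\end{equation}
The Poisson kernel satisfies $\int_IP_r(y)|y|^{1/2}dy\le C(1-r)^{1/2}$. Consequently
\[
|\tilde W(\zeta)-W(x)|\le C[W]_\infty N^{-1/2}\le C\qquad\text{if }|\zeta-e^{2\pi ix}|\le1/N .
\]
On this disc \eqref{walsh} gives $|p(\zeta)|\le C\|f\|_\infty w(x)^{-1/2}$. Cauchy's estimate then yields $|p'(e^{2\pi ix})|\sqrt{w(x)}\le CN\|f\|_\infty$ for every $x$.

If $|x-y|\le1/N$, then $W$ varies by at most one on the arc between $x$ and $y$. Estimating the increments of $p$ and $\sqrt w$ separately, we obtain
\[
|f(x)-f(y)|\le C\|f\|_\infty\big(N|x-y|+|W(x)-W(y)|\big)\le C\|f\|_\infty\sqrt{N|x-y|}.
\]
For $|x-y|>1/N$ the last bound is trivial. This proves the estimate for $[f]_\infty$. It follows that $|f|\ge\|f\|_\infty/2$ on an arc of length $c/N$ around a maximum of $|f|$. Integrating $|f|^2$ over this arc gives $\|f\|_\infty^2\le CN\|p\|_w^2$. \qed

\end{document}
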